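# Per-Sample Curvature Information at a Common Parameter: The Optimal Exponent for Strongly Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a known convex function plus $N$ terms $\ell_i(J_i\theta)$. The matrices $J_i\in\mathbb R^{m\times n}$ are known and jointly injective. The functions $\ell_i$ are unknown, $1$-strongly convex and $\kappa$-smooth. One backward pass reveals all $N$ gradients at a common parameter $\theta$, so it supplies $N$ secant pairs. For every fixed $m$, we determine how far this information can reduce the dependence on $\kappa$. Let
$$\gamma_m=\frac12-\frac1{\min\{2m,\;m+3\}},$$
so that $\gamma_1,\gamma_2,\gamma_3,\gamma_4=0,\frac14,\frac13,\frac5{14}$. A deterministic method reaches relative accuracy $\epsilon$ in $O(\kappa^{\gamma_m}\log^4(3\kappa N)\log(3\kappa/\epsilon))$ passes, which improves the exponent $1/2$ of accelerated methods. For $m\ge2$, every randomized method needs $\Omega(\kappa^{\gamma_m}/\log\kappa)$ passes on instances with $N\le\kappa^9$ and a polyhedral known term, even if it receives higher derivatives. Only passes are counted, not arithmetic.

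## 1. Introduction

This paper concerns the structured problem
$$\min_{\theta\in\mathbb R^n}\ \Psi(\theta)=h(\theta)+\sum_{i=1}^N\ell_i(J_i\theta),\tag{1}$$
where $h$ and $J_i\in\mathbb R^{m\times n}$ are available explicitly, while the *elements* $\ell_i$ are expensive. The numbers $n$ and $N$ may be very large, and $m$ is fixed.

Structured quasi-Newton methods retain the cheap part of a Hessian and estimate the remainder from gradient differences [2]. Yang, Xu, Chen, Wen and Chen [1] developed this approach for stochastic problems. For a convolutional layer, they observed that changes in the pre-activations and their derivatives give one secant condition per spatial location. Related information is used by partitioned updates [3, 4], KFAC [5] and K-BFGS [6]. The analysis in [1] gives global and local superlinear convergence, but it does not quantify the global benefit of these many secant conditions.

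If the elements have condition number $\kappa$, an accelerated method solves (1) with $O(\sqrt\kappa\log(1/\epsilon))$ gradients [7]. This order is optimal for unstructured problems in high dimension [8]. Recent quasi-Newton methods improve on it in regimes that depend polynomially on $n$ [9, 10]. The finite-sum lower bounds in [11, 12] do not give the method known low-dimensional inputs $J_i\theta$.

Known inputs help considerably if each element can be evaluated at a point of its own. Scalar elements are treated in [13]. For elements depending on $m$ coordinates each, Dong, Jiang, Lee, Padmanabhan and Ye [14] use $\tilde O(Nm)$ sequential evaluations; see also [15]. A backward pass offers less freedom, since all $N$ evaluation points come from one parameter vector. To our knowledge, no bound with an exponent below $1/2$ and only logarithmic dependence on the size was known for such passes when $m\ge2$.

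### 1.1. Contribution

Our results hold for fixed $m$ under Assumption 1 below.

(1) We construct a deterministic method that uses $\kappa^{\gamma_m}$ ordinary passes, up to logarithmic factors. Thus per-sample information improves the accelerated exponent for every fixed $m$. The method solves large auxiliary problems, and we make no claim about its running time.

(2) We prove a lower bound with the same exponent for general $J_i$ and polyhedral $h$. It covers Newton, Gauss–Newton and structured quasi-Newton methods alike. In particular, polylogarithmically many passes suffice for scalar elements, but already two-dimensional elements can require about $\kappa^{1/4}$.

Several ingredients have precedents. Our change of coordinates resembles Forster's transform [16]. Polar volumes of caps are used in [18], and our sampling of possible solutions is inspired by [19]. Weighted entropies and evaluation at running averages come from online learning [20, 21]. The lower bound uses pointer chasing [22] and coset coding [23].

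## 2. Structures of the Problem

### 2.1. Cheap and Expensive Parts

**Assumption 1.**

1.1) The function $h$ is known, closed, proper and convex. A point $\theta_0\in\operatorname{dom}h$ is given.

1.2) The matrices $J_i$ are known, and $H=\sum_iJ_i^\top J_i\succ0$.

1.3) Each $\ell_i$ is $1$-strongly convex on $\mathbb R^m$ and has a $\kappa$-Lipschitz gradient. The number $\kappa\ge1$ is known.

Where it exists, the Hessian splits as
$$\nabla^2\Psi(\theta)=\underbrace{\nabla^2h(\theta)+H}_{\text{cheap}}+\underbrace{\sum_iJ_i^\top\big(\nabla^2\ell_i(J_i\theta)-I\big)J_i}_{\text{expensive}}.$$
For example, let a layer have weights $\Theta$, input patches $a_i$ and $m$ output channels. Then $J_i\theta=\Theta a_i$ and $H=(\sum_ia_ia_i^\top)\otimes I_m$. Problem (1) is a convex idealization of the setting in [1] in which distinct locations have no mixed second derivatives. We do not require different locations to have the same curvature.

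### 2.2. Passes

A *pass* selects any $\theta\in\mathbb R^n$ and returns $\ell_i(J_i\theta)$ and $\nabla\ell_i(J_i\theta)$ for all $i$. The point need not lie in $\operatorname{dom}h$. Given $\epsilon\in(0,1)$, the goal is
$$\Psi(\theta)-\Psi^*\le\epsilon\,(\Psi(\theta_0)-\Psi^*),\qquad\Psi^*=\min\Psi.\tag{2}$$
Throughout,
$$\gamma=\gamma_m,\qquad\rho=\kappa^{\gamma-1/2},\qquad L=\log(3\kappa N).$$
Note that $\kappa^\gamma=\rho^{-(m-1)}$ for $m\le3$, and $\kappa^\gamma=\rho^{-(m+1)/2}$ for $m\ge3$. The Euclidean norm is $|\cdot|$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $m$ and may change between occurrences.

## 3. A Structured Exploration and Refinement Method

The method runs in epochs, each of which halves a duality gap. The lemmas in this section are proved in Appendix A.

### 3.1. Coordinates and Models

We may assume that every $J_i$ has rank $m$. Otherwise, let $P_i$ project onto its range and replace $\ell_i(u)$ by $\ell_i(P_iu)+\frac12|u-P_iu|^2$. Add parameters for the missing directions and let $h$ fix them at zero. One original pass simulates one pass for this problem. After a linear change of parameters, $H=I$. Note that $n\le mN$.

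**Lemma 1.** *There is $S\succeq I/n$ with $\operatorname{tr}S=2$ such that, with*
$$\sigma_i^2=\operatorname{tr}(J_iSJ_i^\top),\qquad M_i=\sigma_i(J_iSJ_i^\top)^{-1/2},$$
*we have $M_i\succeq I$ and $\sum_i|M_iJ_i\theta|^2\le2m|\theta|^2$ for all $\theta$.*

Replace $J_i$ by $M_iJ_i$ and $\ell_i$ by $\ell_i\circ M_i^{-1}$. The elements remain convex and $\kappa$-smooth, and
$$\sum_i|J_i\theta|^2\le2m|\theta|^2,\qquad J_iSJ_i^\top=\sigma_i^2I,\qquad|J_i\theta|\le\sqrt n\,\sigma_i|\theta|.\tag{3}$$

An epoch starts with a point $\theta^\circ$ and affine functions $l_i\le\ell_i$. Its gap is
$$G=\Psi(\theta^\circ)-\inf_\theta\Big\{h(\theta)+\sum_il_i(J_i\theta)\Big\}\ge\Psi(\theta^\circ)-\Psi^*.$$
We make a pass at $\theta^\circ$ and stop if $G=0$. Otherwise, we move $\theta^\circ$ to the origin, divide lengths by $\sqrt G$, and divide values by $G$. Let $f_i=\ell_i-l_i$, and let $g$ be $h+\sum_il_i\circ J_i$ minus its infimum. Up to a constant, the objective is
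$$F=g+\sum_if_i\circ J_i,\qquad g\ge0,\quad f_i\ge0,\quad F(0)=1.$$
Set $e_i=f_i(0)+1/N$, so that $\sum_ie_i\le2$. Every nonnegative $\kappa$-smooth function satisfies
$$|\nabla f(u)|^2\le2\kappa f(u),\qquad f(u)\le2f(u')+\kappa|u-u'|^2.\tag{4}$$
Strong convexity and $f_i(u/2)\ge0$ also give $f_i(u)\ge\frac14|M_i^{-1}u|^2-f_i(0)$.

We maintain convex models $f_i^-\le f_i\le f_i^+$.

- The lower model $f_i^-$ is the maximum of zero, this quadratic minorant, and all tangent planes observed in the epoch.
- The upper model $f_i^+$ is the supremum of all nonnegative convex $\kappa$-smooth functions consistent with the observations. It satisfies the second inequality in (4).

Fix $\delta=1/100$, $\vartheta=1-5\delta$, $C_0=404+m$ and $C_1=9C_0$. Let $Q=[-5\sqrt m,5\sqrt m]^m$. Let $\eta$ be the largest number at most $\delta/(10m^2\kappa N)$ for which $5\sqrt m/\eta$ is an integer.

### 3.2. Exploration

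A *type* is a tuple $\tau=(i,s,R,A)$ in which:

- $i$ is an element with $3\sqrt n\,\sigma_i\ge\eta$;
- $s$ is one of the $2m$ functionals $u\mapsto\pm u_j$;
- $R=\eta(1+\delta)^j\le5\sqrt m$ for an integer $j\ge0$;
- $A$ is an integer power of two with $\max\{e_i,\kappa\rho^2R^2\}\le A\le\kappa R^2$.

There are $O(L^2)$ types per element. For a given type, write
$$r=\sqrt{A/\kappa}\,/R\in[\rho,1],\qquad\hat u=u/s(u).$$
A point $u$ is *open* for $\tau$ if
$$s(u)=\|u\|_\infty\in[R,(1+\delta)R],\qquad f_i^-(u)\le A,\qquad f_i^+(\vartheta u)>C_0A.$$
The two models thus disagree strongly near an open point. Further passes can only remove open points. Exploration begins with the following fixed passes.

**Lemma 2.** *There are $O(\kappa^\gamma L^2)$ parameter vectors with the following property for every $(i,s,R)$ as above. Each convex subset of $\{w:s(w)=1,\ \|w\|_\infty\le3\}$ with $(m-1)$-dimensional volume at least $\kappa^{-\gamma}$ contains $\hat x$ for a resulting point $x=J_i\theta$ with $s(x)\in[(1-\delta)R,R]$.*

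For $m=1$, a point has volume one. A subsequent pass *hits* $\tau$ if its point $x=J_i\theta$ satisfies
$$s(x)\in[(1-4\delta)R,(1-\delta)R],\qquad|\hat x-\hat u|\le r$$
for some currently open $u$. Whether a pass hits a type is known before it is made.

A *witness* consists of a vector $\theta$ and a set $\mathcal T$ of types, at most one per element, such that $J_i\theta$ is open for each of these types and
$$B:=\sum_{\tau\in\mathcal T}A_\tau>\kappa\rho^2|\theta|^2.$$
The next lemma lets a single pass make progress against all witnesses.

**Lemma 3.** *There is a finitely supported distribution of passes whose hit probabilities $P_\tau$ satisfy*
$$\sum_{\tau\in\mathcal T}\frac{A_\tau}{B}P_\tau\ge\frac{c\rho^2}{L^3}$$
*for every current witness.*

While a witness exists, we take this distribution and choose a pass in its support that minimizes
$$\sum_\tau\exp\big(\tfrac12\bar P_\tau-H_\tau\big).\tag{5}$$
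Here $\bar P_\tau$ is the sum of the hit probabilities and $H_\tau$ is the number of hits, both including the current step.

### 3.3. Refinement

Each element starts with the candidates
$$\omega=(u,a),\qquad u\in\eta\mathbb Z^m\cap Q,\qquad a\in(\delta/N)\mathbb Z\cap[0,2].$$
A candidate represents the guess $f_i(u)\le a$. Using the upper model at the end of exploration, let $W_i(\omega)$ be the least $W\ge0$ such that
$$f_i^+(\lambda\vartheta u)\le C_1(e_i+\lambda a)+\lambda^2W^2\qquad(0\le\lambda\le1).\tag{6}$$
By (4), $W_i(\omega)\le\sqrt\kappa\,|u|$. With sufficiently large constants, chosen in the order shown, set
$$K=\lceil CL\rceil,\qquad\beta=CK,\qquad\epsilon_0=(3\kappa N)^{-C},\qquad\alpha=\frac1{C\kappa^\gamma L^3}.$$
Let $T$ be the least integer with $(1-\alpha)^T\le\delta$. Define $\zeta=\delta/K$, $\vartheta_k=\vartheta(1+\zeta)^{-k}$, and
$$z_i(\omega)=\alpha W_i(\omega)+\sqrt{\alpha C_1(a+e_i)},\qquad\psi(\mu)=\mu\log(1+\mu/\epsilon_0).$$

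Start with $\bar\theta_0=0$ and $Z_{i,0}=0$. At step $t$, use the weights $w_{i,t}=\beta z_i(z_i+2Z_{i,t-1})$ and solve
$$V_t=\min_{\theta,\mu}\Big\{g(\theta)+\sum_{i,\omega}\big[a\,\mu_i(\omega)+w_{i,t}(\omega)\psi(\mu_i(\omega))\big]\Big\}.\tag{7}$$
Each $\mu_i$ is a probability vector on the remaining candidates of element $i$, subject to $\sum_\omega\mu_i(\omega)u=J_i\theta$. Let $(\theta_t,\mu_t)$ be a solution. Set
$$\bar\theta_t=(1-\alpha)\bar\theta_{t-1}+\alpha\theta_t$$
and make passes at $\vartheta_k\bar\theta_t$ for $k=1,\dots,K$. Delete every candidate lying strictly below a new tangent plane of its element, and set
$$Z_{i,t}=Z_{i,t-1}+\sum_{\omega\text{ deleted at }t}\mu_{i,t}(\omega)z_i(\omega).$$
A candidate $(0,a)$ with $a\ge1$ is never deleted. Hence (7) is always feasible, and its minimum is attained by compactness.

> **Algorithm 1.**
> 1. Make a pass at $\theta_0$. Minimize $h$ plus the quadratic lower bounds given by strong convexity. Let $l_i$ be the tangent planes of these quadratics at the minimizer, and set $\theta^\circ=\theta_0$.
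> 2. Repeat $\lceil\log_2(\kappa/\epsilon)\rceil$ times:
>    - Normalize as in Section 3.1 and explore as in Section 3.2.
>    - Perform $T$ refinement steps and set $\theta^\circ=\vartheta_K\bar\theta_T$.
>    - Minimize $g+\sum_if_i^-\circ J_i$. Add to each $l_i$ the supporting plane of $f_i^-$ given by the optimality condition, and undo the normalization.

## 4. Theoretical Analysis

### 4.1. Global Convergence

**Theorem 1.** *Fix $m\ge1$. Under Assumption 1, Algorithm 1 is deterministic and attains (2) after*
$$O\big(\kappa^{\gamma_m}\log^4(3\kappa N)\log(3\kappa/\epsilon)\big)$$
*passes.*

Appendix A contains the proof. Up to logarithms, exploration at relative precision $\rho$ costs $\rho^{-\min\{m-1,(m+1)/2\}}$ passes, and refinement costs $\rho\sqrt\kappa$. Our choice of $\rho$ balances these costs.

### 4.2. Optimality

**Theorem 2.** *Fix $m\ge2$. For all sufficiently large $\kappa$, there are $N\le\kappa^9$, matrices $J_i$, a polyhedral function $h$, a point $\theta_0$, and a distribution of elements satisfying Assumption 1 with the following property. Any randomized method making at most*
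$$c\,\kappa^{\gamma_m}/\log\kappa$$
*passes attains (2) with $\epsilon=1/2$ with probability at most $1/100$. This remains true if each pass also returns all higher derivatives that exist at the evaluated points.*

Appendix B contains the proof. The two theorems show that $\gamma_m$ is the optimal exponent when $N\le\kappa^9$ and $\epsilon\le1/2$ is at least an inverse polynomial in $\kappa$.

## 5. Conclusion

Under Assumption 1, the secant information in ordinary backward passes lowers the optimal condition-number exponent from $1/2$ to $\gamma_m$. The improvement is largest for elements of small dimension and tends to zero as $m$ grows.

Two questions remain. Our method is not a matrix update, and we do not know whether an inexpensive update attains its rate. Also, the upper bound includes the layer matrices $J_i\theta=\Theta a_i$, but the lower bound uses general matrices and a polytope with many vertices. The optimal exponent for a layer with a simple regularizer could be smaller.

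## References

[1] M. Yang, D. Xu, H. Chen, Z. Wen, M. Chen. Enhance curvature information by structured stochastic quasi-Newton methods. CVPR, 2021. arXiv:2006.09606.

[2] J. Dennis, H. Martínez, R. Tapia. Convergence theory for the structured BFGS secant method with an application to nonlinear least squares. *J. Optim. Theory Appl.*, 1989.

[3] A. Griewank, Ph. Toint. Local convergence analysis for partitioned quasi-Newton updates. *Numer. Math.*, 1982.

[4] Ph. Toint. Global convergence of the partitioned BFGS algorithm for convex partially separable optimization. *Math. Program.*, 1986.

[5] R. Grosse, J. Martens. A Kronecker-factored approximate Fisher matrix for convolution layers. ICML, 2016.

[6] D. Goldfarb, Y. Ren, A. Bahamou. Practical quasi-Newton methods for training deep neural networks. NeurIPS, 2020.

[7] Yu. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.

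[8] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] R. Jiang, Q. Jin, A. Mokhtari. Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. COLT, 2023.

[10] A. Mokhtari, F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

[11] Y. Arjevani, O. Shamir. Oracle complexity of second-order methods for finite-sum problems. ICML, 2017.

[12] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[13] D. Hochbaum, J. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 1990.

[14] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.

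[15] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[16] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

[17] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[18] S. Arya, G. da Fonseca, D. Mount. Polytope approximation and the Mahler volume. SODA, 2012.

[19] W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[20] S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.

[21] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.

[22] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

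[23] L. Ozarow, A. Wyner. Wire-tap channel II. *AT&T Bell Lab. Tech. J.*, 1984.

---

# Supplementary Material

## A. Proof of Theorem 1

### A.1. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $\mathcal D=\{X\succeq0:\operatorname{tr}X=1\}$. For $X\in\mathcal D$, put $S=X+I/n$ and $\mathcal Q(X)=\sum_iJ_i^\top M_i^2J_i$. This map is continuous, and
$$\langle\mathcal Q(X),X\rangle\le\langle\mathcal Q(X),S\rangle=m\sum_i\sigma_i^2=2m.$$
By Brouwer's theorem, $X\mapsto\operatorname{Proj}_{\mathcal D}(X+\mathcal Q(X))$ has a fixed point. Such a point maximizes $\langle\mathcal Q(X),\cdot\rangle$ on $\mathcal D$, so $\lambda_{\max}(\mathcal Q(X))\le2m$. Finally, $J_iSJ_i^\top\preceq\sigma_i^2I$ gives $M_i\succeq I$. $\square$

*Proof of Lemma 2.* We use the net theorem [17]. For a family of sets of bounded VC dimension, $O(p^{-1}\log(2/(pp')))$ independent samples meet every member of probability at least $p$, except with probability $p'$.

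Draw $\lceil C\kappa^\gamma L\rceil$ vectors from $\mathcal N(0,S)$, and take their multiples by $2^j$ for $|j|\le CL$. Fix $(i,s,R)$. Since $\eta/(3\sqrt n)\le\sigma_i\le\sqrt2$, some such $j$ has $2^j\sigma_i\in[R,2R]$. For this $j$, the points $x$ are isotropic Gaussian by (3). Hence, for a subset $E$ of the stated cube,
$$\mathbb P\big(s(x)\in[(1-\delta)R,R],\ \hat x\in E\big)\ge c\operatorname{vol}(E).$$
By John's theorem, a convex $E$ contains an ellipsoid of comparable volume. The events defined by ellipsoids have bounded VC dimension. The net theorem and a union bound over $(i,s,R)$ show that a suitable sample exists. $\square$

*Proof of Lemma 3.* There are finitely many sets $\mathcal T$ and finitely many patterns of hits. Keep one witness for each possible $\mathcal T$. By the minimax theorem, it suffices to obtain the bound on average under an arbitrary distribution $D$ on these witnesses.

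Let $\nu$ be $D$ reweighted by $1/B$, and define
$$\pi_\tau=A_\tau\,\nu\{\tau\in\mathcal T\},\qquad b_i=\kappa\int|J_i\theta|^2\,d\nu.$$
Then $\sum_\tau\pi_\tau=1$, and $\sum_ib_i\le2m/\rho^2$ by (3). Since an open point has $\kappa|u|^2\ge A_\tau$, we also have $b_i\ge\pi_\tau$ for every type of element $i$.

Draw a Poisson sample of witnesses with intensity $t\nu$. Give them independent random signs and make the pass at $(1-3\delta)\sum\pm\theta$. Fix $\tau=(i,s,R,A)$ with $\pi_\tau>0$, and suppose that
$$\frac{\delta^2A}{4mb_i}\le t\le\frac{\delta^2A}{2mb_i}.\tag{8}$$
The number of sampled witnesses containing $\tau$ has mean $t\pi_\tau/A\le1$. With probability at least $c\pi_\tau/b_i$, there is exactly one, and its sign is positive. Let $u$ be its open point.

Independently of this event, the other witnesses contribute a vector $\xi$ to element $i$, with $\mathbb E|\xi|^2\le tb_i/\kappa$. Markov's inequality gives $|\xi|\le\delta rR/\sqrt m$ with probability at least $1/2$. In that case $x=(1-3\delta)u+\xi$ has $s(x)$ in the required interval, and
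$$|\hat x-\hat u|=\frac{|\xi-s(\xi)\hat u|}{s(x)}\le r.$$
Thus $\tau$ is hit with probability at least $c\pi_\tau/b_i$.

Discard the types whose weight $\pi_\tau$ is less than half the reciprocal of the total number of types. The retained weight is at least $1/2$. For retained types, both $A$ and $b_i$ lie between $(3\kappa N)^{-C}$ and $(3\kappa N)^C$. Choosing $t$ uniformly among $O(L)$ powers of two therefore satisfies (8) with probability at least $c/L$. By Cauchy–Schwarz,
$$\sum_\tau\pi_\tau P_\tau\ge\frac cL\sum_{\text{retained}}\frac{\pi_\tau^2}{b_{i(\tau)}}\ge\frac c{L\sum_\tau b_{i(\tau)}}\ge\frac{c\rho^2}{L^3}.$$
The left side is the required average under $D$. $\square$

### A.2. Counting Hits

**Lemma 4.** *Let $d\ge1$, and let $\mathcal I\subseteq\mathcal K\subset\mathbb R^d$ be compact convex sets with $\operatorname{diam}\mathcal K\le D$. Suppose every convex subset of $\mathcal K$ disjoint from $\mathcal I$ has volume at most $v$. Let $x_1,\dots,x_p$, with $p\ge1$, satisfy*
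$$\mathbb B(x_k,r)\subseteq\mathcal K,\qquad\operatorname{dist}\big(x_k,\operatorname{conv}(\mathcal I\cup\{x_1,\dots,x_{k-1}\})\big)\ge r.$$
*Then $p\le C_d\,v\,r^{-d}\log(2D/r)$.*

*Proof.* Choose a unit vector $\nu_k$ with $\langle\nu_k,x_k-w\rangle\ge r$ on the preceding convex hull. The cap
$$E_k=\{w\in\mathcal K:\langle\nu_k,x_k-w\rangle\le r/2\}$$
contains $\mathbb B(x_k,r/2)$ and has volume at most $v$. Let $b_k\in[r,D]$ be its width in the direction $\nu_k$. Define
$$Y_k=\{\xi:|\langle\xi,w-w'\rangle|\le r/4\text{ for all }w,w'\in E_k\},\qquad N_k=[1,2]\nu_k+Y_k.$$
Then $N_k\subseteq\mathbb B(0,3)$. By John's theorem, $E_k$ lies in an ellipsoid of volume at most $d^dv$. Taking polars gives $\operatorname{vol}Y_k\ge c_dr^d/v$. Translates of $Y_k$ by distinct integer multiples of $(r/b_k)\nu_k$ are disjoint, so
$$\operatorname{vol}N_k\ge c_d\,\frac{b_k}r\,\frac{r^d}v.\tag{9}$$

Let $\nu\in N_k$. For $w\in\mathcal K\setminus E_k$, the segment from $x_k$ to $w$ leaves $E_k$ at a point $w'$ with $\langle\nu,x_k-w'\rangle\ge r/4$. Hence $\langle\nu,x_k-w\rangle\ge r/4$. This applies in particular to every earlier point. For $w\in E_k$, we have $\langle\nu,w-x_k\rangle\le3b_k$.

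Now fix $b\ge r$ and consider indices with $b_k\in[b,2b]$. For those with $\nu\in N_k$, the values $\langle\nu,x_k\rangle$ are $r/4$-separated and lie within $6b$ of $\max_{\mathcal K}\langle\nu,\cdot\rangle$. Each $\nu$ therefore belongs to at most $25b/r$ of these sets. By (9), there are at most $C_dv/r^d$ such indices. Sum over dyadic $b$. $\square$

**Lemma 5.** *After the passes of Lemma 2, no open point remains if $m\le3$. If $m\ge4$, each type can be hit at most $O(\kappa^{-\gamma}\rho^{-(m-1)}L)$ times.*

*Proof.* Fix a type, omit $i$, and let $p_x$ be the tangent plane of $f$ at $x$. Suppose $0<s(x)\le R'\le R$, $A'\ge A$ and $f(x)\ge2A'$. Since $p_x(0)\le A\le f(x)$, we have $p_x(R'\hat x)\ge f(x)$. The gradient bound in (4) then gives
$$p_x(R'w)\le A'\quad\Longrightarrow\quad|w-\hat x|\ge\frac r2\sqrt{A'/A}.\tag{10}$$

Use the lower model just after the passes of Lemma 2 to define
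$$\mathcal O=\{w:s(w)=1,\ \|w\|_\infty\le1,\ f^-(Rw)\le A\}.$$
By convexity, $\hat u\in\mathcal O$ for every open $u$. Let $\mathcal K$ be the closed $2r$-neighborhood of $\mathcal O$ in the hyperplane $s=1$.

Consider the points $x$ supplied by Lemma 2 with $s(x)\in[(1-\delta)R,R]$ and $\hat x\in\mathcal K$. Applying (10) with $R'=R$ and $A'=25A$ shows that $f(x)\le50A$. Let $\mathcal I$ be the convex hull of their images $\hat x$. Then
$$f^+(\lambda w)\le50A\qquad\big(w\in\mathcal I,\ 0\le\lambda\le(1-\delta)R\big).\tag{11}$$
Every convex subset of $\mathcal K$ disjoint from $\mathcal I$ has volume less than $\kappa^{-\gamma}$.

Call a hit *low* if $f(x)\le200A$, and *high* otherwise. Suppose that $u$ is open and $\hat u$ lies within $2r$ of the hull of $\mathcal I$ and the images of earlier low hits. Since $\vartheta s(u)\le(1-4\delta)R$, convexity and (4) imply
$$f^+(\vartheta u)\le400A+\kappa(2rR)^2=404A,$$
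a contradiction.

In particular, $\mathbb B(\hat u,r)\subseteq\mathcal K$ misses $\mathcal I$ whenever $u$ is open. For $m\le3$, this ball has volume at least $\rho^{m-1}=\kappa^{-\gamma}$, which is impossible. For $m\ge4$, the same contradiction shows that the images of low hits satisfy Lemma 4 in chronological order.

For a high hit $x$, consider the convex set
$$\{w:s(w)=1,\ p_x((1-\delta)Rw)\le100A\}.$$
It contains $\mathcal I$ by (11), and it contains $\hat u$ for every subsequently open $u$. By (10), its distance from $\hat x$ is at least $5r$. The images of later hits are within $r$ of it. Thus the images of high hits satisfy Lemma 4 in reverse order. The claim follows from $r\ge\rho$. $\square$

### A.3. The Result of Exploration

**Lemma 6.** *Exploration ends after $O(\kappa^\gamma L^4)$ passes. At that time, the quantities*
$$\Delta_i(\theta)=\Big[f_i^+(\vartheta J_i\theta)-2C_0\big(f_i^-(J_i\theta)+e_i\big)\Big]_+$$
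*satisfy $\sum_i\Delta_i(\theta)\le C\kappa\rho^2|\theta|^2$ whenever $|\theta|\le3$.*

*Proof.* For $m\le3$, there is no witness after the passes of Lemma 2. Let $m\ge4$. Under the distribution in Lemma 3, each term of (5) is multiplied in expectation by
$$e^{P_\tau/2}\big(1-(1-e^{-1})P_\tau\big)\le1.$$
Our deterministic choice therefore never increases (5). By Lemma 5,
$$\bar P_\tau\le2H_\tau+CL\le C\kappa^{-\gamma}\rho^{-(m-1)}L.$$
A witness remaining after $t$ steps was a witness at every earlier step. Summing its inequality in Lemma 3 yields
$$t\le C\kappa^{-\gamma}\rho^{-(m+1)}L^4=C\kappa^\gamma L^4.$$

Now let $|\theta|\le3$ and $u=J_i\theta\in Q$. If $\|u\|_\infty<\eta$, then $\Delta_i(\theta)=0$ by (4). Otherwise, (3) gives $3\sqrt n\sigma_i\ge\eta$, and we can choose $s,R$ with $s(u)=\|u\|_\infty\in[R,(1+\delta)R]$.

Let $A^0$ be the least power of two that is at least $\max\{e_i,\kappa\rho^2R^2,f_i^-(u)\}$. If $f_i^+(\vartheta u)\le C_0A^0$, then $\Delta_i(\theta)\le2C_0\kappa\rho^2|u|^2$.

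In the remaining case, let $A_i\ge A^0$ be the largest power of two with $f_i^+(\vartheta u)>C_0A_i$. Since $f_i^+(\vartheta u)\le2e_i+m\kappa R^2$, we have $A_i\le\kappa R^2$. So $u$ is open for the type $(i,s,R,A_i)$, and $\Delta_i(\theta)\le2C_0A_i$. As no witness exists, these $A_i$ sum to at most $\kappa\rho^2|\theta|^2$. Combine the cases using (3). $\square$

### A.4. One Epoch Halves the Gap

Let $V=V_{T+1}$, defined by (7), and set
$$D_i=\sum_{t\le T}\ \sum_{\omega\text{ deleted at }t}\mu_{i,t}(\omega)\,z_i(\omega)\big(z_i(\omega)+2Z_{i,t-1}\big).$$
Cauchy–Schwarz and telescoping give $Z_{i,T}^2\le D_i$.

**Step 1: deletions increase the model value.** The feasible sets in (7) shrink, the weights increase, and $\psi$ is nonnegative and convex. By optimality at step $t$, the increment $V_{t+1}-V_t$ is at least the $w_t$-weighted Bregman divergence of $\psi$ between $\mu_{t+1}$ and $\mu_t$. A deleted candidate of mass $\mu$ contributes its weight times
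$$\mu\psi'(\mu)-\psi(\mu)=\frac{\mu^2}{\mu+\epsilon_0}\ge\mu-\epsilon_0.$$
We have $z_i^2=O(\alpha\kappa)$ and $\alpha T=O(1)$, so all weights are $O(\kappa L)$. There are polynomially many candidates, and each is deleted at most once. Our choice of $\epsilon_0$ and $V_1\ge0$ therefore give
$$\beta\sum_iD_i\le V+1.\tag{12}$$

**Step 2: comparison with the lower model.** Let $\theta^-$ minimize $g+\sum_if_i^-\circ J_i$ at the end of the epoch, and call the minimum $F^-\le1$. The quadratic minorants imply $|\theta^-|^2\le8$.

Put $u=J_i\theta^-$. Choose a grid level $a_i$ between $f_i^-(u)+\delta/N$ and $f_i^-(u)+2\delta/N$. Write $u$ as a convex combination of the vertices $u'$ of its grid cell. All refinement evaluations lie in $Q$, where $|\nabla f_i|\le7m\kappa$. The choice of $\eta$ ensures that none of the candidates $(u',a_i)$ is deleted.

For $\lambda\in[\eta,1]$, take a power of two $\lambda'\le1$ in $[\lambda,2\lambda]$. By convexity and (4), the upper model used in (6) satisfies
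$$\begin{aligned}
f_i^+(\lambda\vartheta u')&\le3e_i+2f_i^+(\lambda'\vartheta u)\\
&\le(8C_0+3)e_i+8C_0\lambda a_i+2\Delta_i(\lambda'\theta^-).
\end{aligned}$$
For $\lambda<\eta$, the left side is at most $2e_i$. Consequently
$$W_i(u',a_i)^2\le8\sum_{\lambda'}\frac{\Delta_i(\lambda'\theta^-)}{\lambda'^2},$$
where the sum has $O(L)$ terms. Lemma 6 now yields
$$\sum_i\max_{u'}z_i(u',a_i)^2\le C(\alpha^2\kappa^{2\gamma}L+\alpha).\tag{13}$$

Let $\Lambda=\log(1+1/\epsilon_0)=O(L)$. Then $\psi(\mu)\le\Lambda\mu$ on $[0,1]$, and
$$\Lambda w_{i,T+1}\le\delta\beta Z_{i,T}^2+2\beta\Lambda^2z_i^2/\delta.$$
Use the convex combinations above as a feasible point of (7). By (12), (13) and the choice of $\alpha$,
$$V\le F^-+2\delta+\delta(V+1)+\delta.$$
It follows that
$$V\le2,\qquad V\le F^-+6\delta,\qquad\sum_iD_i\le3/\beta.\tag{14}$$

**Step 3: the true objective.** Fix $i$ and omit its index. Write $x_t=J\bar\theta_t$, and define
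$$\bar a_0=f(0),\qquad\bar a_t=(1-\alpha)\bar a_{t-1}+\alpha\sum_\omega\mu_t(\omega)a,$$
$$\Phi_k=C_1e+\max_{t\le T}f(\vartheta_kx_t).$$
Let $p$ be the tangent plane at $\vartheta_kx_t$, where $k\ge1$. Since
$$f(\vartheta_{k-1}x_t)\ge(1+\zeta)f(\vartheta_kx_t)-\zeta p(0),$$
we have $C_1e-p(0)\le\Gamma:=\Phi_{k-1}/\zeta$.

Note that $1-\vartheta_k\le6\delta$. A candidate surviving step $t$ therefore satisfies $p(\vartheta_ku)\le a+6\delta e$. For any candidate and any $\lambda\in(0,1]$, (6) gives
$$p(\vartheta_ku)=\frac{p(\lambda\vartheta_ku)-(1-\lambda)p(0)}\lambda\le C_1(a+e)+\lambda W^2+(\lambda^{-1}-1)\Gamma.$$
Taking $\lambda=\min\{1,\sqrt\Gamma/W\}$ shows that $\alpha p(\vartheta_ku)\le z^2+2z\sqrt\Gamma$. Insert these bounds in
$$f(\vartheta_kx_t)\le(1-\alpha)f(\vartheta_kx_{t-1})+\alpha\sum_\omega\mu_t(\omega)p(\vartheta_ku).$$
Iterating gives
$$f(\vartheta_kx_t)\le\bar a_t+6\delta e+D+2\sqrt{D\Phi_{k-1}/\zeta}.\tag{15}$$

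Since $(1-\alpha)^T\ge\delta/2$, we have $\bar a_t\le2\bar a_T/\delta$. With $Y=2\bar a_T/\delta+(C_1+1)e+D/\zeta$, (15) implies
$$\Phi_k\le Y+2\sqrt{Y\Phi_{k-1}}\le3Y+\tfrac12\Phi_{k-1}.$$
As $\Phi_0=O(\kappa)$ and $Y\ge1/N$, our choice of $K$ gives $\Phi_{K-1}\le7Y$.

Restore the index $i$. Convexity and $V_t\le V$ imply
$$g(\bar\theta_T)+\sum_i\bar a_{i,T}\le\delta+V.$$
By (14), $\sum_iD_i/\zeta\le3K/(\delta\beta)$. Thus $\sum_iY_i$ is bounded independently of $\beta\ge K$. By Cauchy–Schwarz, a sufficiently large constant in $\beta=CK$ makes the last two terms of (15), at $k=K$, sum to at most $\delta$ over all elements. Also $g(\vartheta_K\bar\theta_T)\le g(\bar\theta_T)+6\delta$. Hence
$$F(\vartheta_K\bar\theta_T)\le V+20\delta\le F^-+26\delta<F^-+\tfrac12.$$
The supporting planes selected in Algorithm 1 are global minorants of the $f_i$, and they certify the lower bound $F^-$. The gap is therefore halved.

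### A.5. Completion of the Proof

Let $\hat\theta$ minimize the quadratic lower model in step 1 of the algorithm. By optimality, replacing its quadratics by their tangent planes at $\hat\theta$ preserves the minimum. If $G_0$ is the resulting gap, smoothness and convexity give
$$\Psi\big(\theta_0+(\hat\theta-\theta_0)/\kappa\big)\le\Psi(\theta_0)-G_0/\kappa.$$
Thus $G_0\le\kappa(\Psi(\theta_0)-\Psi^*)$, and $\lceil\log_2(\kappa/\epsilon)\rceil$ epochs suffice. Each uses $O(\kappa^\gamma L^4)$ exploration passes and $KT=O(\kappa^\gamma L^4)$ refinement passes. $\square$

## B. Proof of Theorem 2

The instance hides a sequence of pointers. Its hidden signs can be observed only in a narrow region, and the matrices $J_i$ prevent a pass from placing many elements there. Apart from $m,\kappa,\gamma,\rho$ and the notation of (1), symbols in this appendix are local. We take $\kappa$ sufficiently large.

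### B.1. The Elements

Write $x=(s,y,v)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$. For $m\ge3$, choose unit vectors $d_1,\dots,d_M\in\mathbb R^{m-2}$ at mutual distances at least $7\sqrt\rho$. A sphere packing allows $M$ to be a power of two with $M=\Theta(\rho^{-(m-3)/2})$. For $m=2$, let $M=1$. For an address $a\le M$ and a sign $b=\pm1$, define
$$D(x)=\max\{0,\ |v|-s,\ |y|-\rho s\},$$
$$n_{a,b}(x)=(\langle d_a,v\rangle-s)+\rho s-by,\qquad p_{a,b}=(1,b\rho,d_a).$$
When $m=2$, set $|v|=0$ and omit both $d_a$ and the parenthesized term. The forms $n_{a,b}$ are $2$-Lipschitz, $D(p_{a,b})=0$, and
$$n_{a,b}(p_{a,b})=0,\qquad n_{a,b}(p_{a,-b})=2\rho,\qquad-2\le n_{a,b}(p_{a',b'})\le0\quad(a'\ne a).\tag{16}$$

Given a table $X\in\{\pm1\}^M$, set
$$\phi_X(x)=\Big[\max\big\{4D(x),\ \max_an_{a,X_a}(x)\big\}-\kappa^{-1}\Big]_+,$$
$$\ell_X(x)=\tfrac12|x|^2+(\kappa-1)\min_z\Big\{\tfrac1{48}\phi_X(z)^2+\tfrac12|x-z|^2\Big\}.$$
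The minimum is a Moreau envelope, so $\ell_X$ satisfies Assumption 1.3. We have $\ell_X(x)=\frac12|x|^2$ whenever $\phi_X(x)=0$. Moreover,
$$[n_{a,X_a}(x)-\kappa^{-1}]_+\le\phi_X(z)+2|x-z|,$$
so Cauchy–Schwarz gives
$$\ell_X(x)\ge\frac{\kappa-1}{56}\,[n_{a,X_a}(x)-\kappa^{-1}]_+^2.\tag{17}$$

Let $\mathcal B$ consist of the nonzero points satisfying
$$|y|\le10\rho s\quad(m=2),\qquad\max\{|y|,\big||v|-s\big|\}\le10\rho|v|\quad(m\ge3).$$

**Lemma 7.** *In a neighborhood of any $x$, the function $\ell_X$ depends on at most one entry of $X$. Its address is determined by $x$. If $x\notin\mathcal B$, no entry is needed.*

*Proof.* Consider the closed sets
$$U_a=\Big\{z:\max_bn_{a,b}(z)\ge\max\{4D(z),\kappa^{-1}\}\Big\}.$$
Since $n_{a,b}\le2D+2\rho s$, a point $z=(s,y,v)\in U_a$ has $s>0$, $D(z)\le\rho s$ and $|y|\le2\rho s$. For $m\ge3$, it also satisfies
$$(1-3\rho)s\le\langle d_a,v\rangle\le|v|\le(1+\rho)s.$$
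Hence $|v/s-d_a|\le3\sqrt\rho$, and the sets $U_a$ are disjoint.

Let $\phi_0=[4D-\kappa^{-1}]_+$, and let $z_0$ minimize the envelope problem with $\phi_0$ in place of $\phi_X$. If $z_0$ belongs to no $U_a$, then $\phi_X(z_0)=\phi_0(z_0)$. Since $\phi_X\ge\phi_0$, the two envelope values agree.

Suppose $z_0\in U_a$. Keep only address $a$ in $\phi_X$, and let $z_1$ be the resulting minimizer. If $z_1\notin U_a$, it locally minimizes the problem with $\phi_0$, forcing $z_1=z_0$. Thus $z_1\in U_a$. The other addresses are inactive there, so they do not change the envelope value.

The map $x\mapsto z_0$ is continuous, and the $U_a$ are closed and disjoint. The same dependence therefore holds near $x$. Finally, $\phi_0$ is $6$-Lipschitz. If $z_0=(s,y,v)\in U_a$, optimality gives
$$|x-z_0|\le6\phi_0(z_0)/24\le\rho s.$$
The bounds above then imply $x\in\mathcal B$. $\square$

We say that an evaluation *reads* the entry in Lemma 7, if there is one.

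### B.2. States and Matrices

Let
$$T=\lfloor c\kappa^\gamma/\log\kappa\rfloor,\qquad q=\lceil\kappa\rceil,\qquad k=\lceil\rho^{-2}\rceil\le2\sqrt\kappa,$$
where $c$ is sufficiently small. Let $B\in[\kappa^6,2\kappa^6)$ be a power of two.

There are $T$ stages. Each has $q$ blocks, each block has $B$ groups, and each group has $k$ elements. Thus a stage has $N_0=qBk$ elements, and $N=TN_0\le\kappa^9$. A *cell* is an element together with an address.

Label the blocks by distinct $j\in\mathbb F_B$, and fix a map $\chi:\mathbb F_B\to\{1,\dots,M\}$ with equal fibers. A *state* $\sigma=(c_0,c_1,c_2,c_3)\in\mathbb F_B^4$ selects, in block $j$, the group and address
$$c_0+c_1j+c_2j^2+c_3j^3,\qquad\chi(c_2+c_3j).$$
It thereby selects $qk$ cells. Distinct states share at most three groups. For a uniform state, the selected group–address pairs are uniform and pairwise independent across blocks.

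Associate with the states sets $\mathcal C_\sigma\subset\{\pm1\}^{qk}$ of equal size such that:

- words from different sets differ in more than $qk/10$ positions;
- any at most $qk/10$ coordinates of a uniform word in $\mathcal C_\sigma$ are independent uniform signs.

To obtain them, draw a random binary matrix with $qk$ columns and $\lceil qk/2\rceil+4\log_2B$ rows. Use the cosets of the span of the first $\lceil qk/2\rceil$ rows within the full row space. At most $2^{0.47qk}$ vectors have weight at most $qk/10$. Except with probability at most $(2B^4+1)2^{-0.03qk}<1$, no nontrivial row combination has such small weight, and no nonzero vector of such weight is orthogonal to the first rows. These facts give the two properties.

Each stage has its own $n_0=(m-1)qB$ parameters, consisting of a pair $\theta_G=(s,v)$ for each group $G$. For element $i$ in group $G$, define
$$J_i\theta=E\theta_G+\Xi_i\theta.$$
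Here $E(s,v)=(s,0,v)$, and the entries of $\Xi_i\in\mathbb R^{m\times n_0}$ are independent $\mathcal N(0,1/n_0)$ variables. Let $\xi_i$ be the $y$-row of $\Xi_i$.

Given a state $\sigma$ and a word $w\in\{\pm1\}^{qk}$, put $(1,d_a)$ in each selected group, using its selected address, and zero in the other groups. Add $\rho\sum_iw_i\xi_i$, summed over the selected elements. Call the result $\theta^{\sigma,w}$. Its *ideal input* is $p_{a,w_i}$ for a selected element and zero for any other element.

**Lemma 8.** *The matrices can be fixed so that they are jointly injective and:*

*(i) every $J_i\theta^{\sigma,w}$ is within $1/(6\kappa)$ of its ideal input;*

*(ii) $\sum_i|J_i\theta^{\sigma,w}|^2\le C_2qk$ for a constant $C_2$;*

*(iii) for every $\theta$, at most $C\rho^{\min\{m-1,2\}}N_0\log\kappa$ inputs lie in $\mathcal B$.*

*Proof.* Joint injectivity holds almost surely. Let $\Xi$ be the stacked Gaussian matrix. By Gaussian tail bounds, with probability tending to one, all entries of $\Xi$ and of $\Xi\Xi^\top-I$ have magnitude at most $\epsilon_1=C\sqrt{\log\kappa/n_0}$, and $\|\Xi\|\le C\sqrt k$.

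The error in (i) is then at most $Cqk\epsilon_1=o(1/\kappa)$, uniformly over all states and words. Also
$$|\theta^{\sigma,w}|^2\le4q+2\rho^2\big(qk+(qk)^2\epsilon_1\big)\le Cq.$$
The stacked matrix $J$ has norm $O(\sqrt k)$, which proves (ii).

For (iii), it suffices to consider unit vectors. Put $\varsigma=n_0^{-1/2}$ and take a $\rho\varsigma$-net of the unit sphere of size $\exp(O(n_0\log\kappa))$. Since $\|J_i\|=O(1)$, rounding $\theta$ to the net preserves the inequalities defining $\mathcal B$ up to an additive $C\rho\varsigma$.

For a fixed net point, the inputs are independent with laws $\mathcal N(E\theta_G,\varsigma^2I)$. If $m\ge3$, condition on $v$. The relaxed inequalities confine both $s$ and $y$ to intervals of length $C\rho(|v|+\varsigma)$. Their conditional probability is at most $C\rho^2(1+|v|^2/\varsigma^2)$. If $m=2$, conditioning on $s$ gives the bound $C\rho(1+s^2/\varsigma^2)$. Since
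$$\sum_i|\theta_{G(i)}|^2/\varsigma^2=kn_0=O(N_0),$$
the number $Y$ of inputs satisfying the relaxed inequalities has mean $O(\rho^{\min\{m-1,2\}}N_0)$.

The Chernoff bound gives $\mathbb P(Y\ge2\mathbb EY+u)\le e^{-u}$. Take $u=Cn_0\log\kappa$, apply a union bound over the net, and use $n_0\le m\rho^2N_0$. $\square$

We use a copy of these fixed matrices in each stage.

### B.3. The Objective

A *path* is a sequence
$$\pi=(\sigma_1,w_1,\sigma_2,\dots,w_T,\sigma_{T+1}),\qquad\sigma_1=0,\quad w_t\in\mathcal C_{\sigma_{t+1}}.$$
Let $\theta^\pi$ have stage components $\theta^{\sigma_t,w_t}$, and put $Z=C_2Tqk$. Define
$$h(\theta)=\min\Big\{-\lambda Z:\ \theta=\lambda\sum_\pi\mu_\pi\theta^\pi,\ \lambda\in[0,1],\ \mu\text{ a probability vector}\Big\},$$
with value $+\infty$ if no representation exists. In the variables $\lambda\mu_\pi$ this is a linear program, so $h$ is polyhedral and convex. Fix an optimal representation for every point of its domain. Take $\theta_0=0$, so that $\Psi(\theta_0)\le0$.

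Draw a uniform *true path* $\pi^*=(\sigma_1,w_1,\dots,\sigma_{T+1})$. In stage $t$, write $w_t$ in the cells selected by $\sigma_t$. Fill all other cells with independent uniform signs. These tables define the elements.

By (16) and Lemma 8(i), every $\phi_X$ vanishes at the input produced by $\theta^{\pi^*}$. Lemma 8(ii) gives
$$\Psi^*\le-Z/2.\tag{18}$$

**Lemma 9.** *If $\theta$ satisfies (2) with $\epsilon=1/2$, its representation gives weight greater than $1/2$ to paths ending at the true final state.*

*Proof.* Suppose otherwise. Consider the sum of the forms $n_{a,X_a}$ over all $Tqk$ cells selected by the true path.

Evaluate this sum at the ideal inputs of a path $\pi$. By (16), a stage where $\pi$ has the true state contributes a nonnegative amount. This amount is at least $\rho qk/5$ if its next state is wrong. A stage with a wrong state contributes at least $-6k$, since at most three groups are shared.

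Every path with a wrong final state leaves the true state at some stage. Averaging over $\mu$ and using Lemma 8(i), we obtain
$$\sum_{\text{true cells}}[n_{a,X_a}(J_i\theta)-\kappa^{-1}]_+\ge\lambda\Big(\frac{\rho qk}{10}-6Tk\Big)-\frac{2Tqk}\kappa.$$
Recall that $T\le c\rho\sqrt\kappa$. If $\lambda\ge1/8$, the right side is at least $\rho qk/200$. By (17) and Cauchy–Schwarz,
$$\sum_i\ell_i(J_i\theta)\ge\frac{\kappa-1}{56}\cdot\frac{(\rho qk/200)^2}{Tqk}\ge Z,$$
so $\Psi(\theta)\ge0$. If $\lambda<1/8$, then $\Psi(\theta)\ge-Z/8$ directly. In either case, (18) gives
$$\Psi(\theta)-\Psi^*\ge\tfrac34|\Psi^*|>\tfrac12(\Psi(\theta_0)-\Psi^*),$$
a contradiction. $\square$

### B.4. The Final State Remains Hidden

By fixing the random seed, it suffices to consider a deterministic method with $T-1$ passes. We generate its instance gradually, starting with independent uniform provisional signs in all cells. For $t=1,\dots,T$, proceed as follows.

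1. The method submits pass $t$, or its output if $t=T$.
2. Let $E_t$ be the cells selected by $\sigma_t$ in stage $t$ that were read in earlier passes. Declare failure and stop if $|E_t|>qk/10$.
3. Draw $\sigma_{t+1}$ uniformly. Draw $w_t$ uniformly from the words in $\mathcal C_{\sigma_{t+1}}$ that agree with the provisional signs on $E_t$. Write $w_t$ in the selected cells.
4. If $t<T$, answer the pass using the current tables.

No previously read sign is changed, so all answers agree with the final tables.

For $t\ge2$, the state $\sigma_t$ is drawn after the first $t-1$ passes have been submitted. It is therefore independent of the cells they read. Each cell in the stage is selected with probability $1/(BM)$. Conditional on these passes, Lemmas 7 and 8(iii) give
$$\mathbb E|E_t|\le\frac{CT\rho^{\min\{m-1,2\}}\log\kappa}{M}\,qk\le\frac{qk}{20}.$$
The last inequality uses $M\rho^{-\min\{m-1,2\}}=\Theta(\kappa^\gamma)$ and the choice of $T$. The contributions of the blocks are pairwise independent and lie in $[0,k]$. Thus $\operatorname{Var}|E_t|\le qk^2/20$. Chebyshev's inequality bounds the total failure probability by $20T/q$.

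We next compare this experiment with the distribution in Section B.3. Fix a path and compatible tables on which the method has $|E_t|\le qk/10$ for every $t$. Let $P=N_0M$ be the number of cells per stage, and let $|\mathcal C|$ be the common coset size. The experiment produces this instance without failure with probability
$$\prod_{t=1}^T\left(2^{-(P-qk+|E_t|)}\,B^{-4}\,\frac{2^{|E_t|}}{|\mathcal C|}\right)=\left(\frac{2^{-(P-qk)}}{B^4|\mathcal C|}\right)^T.$$
The three factors account for the provisional signs that are kept, the next state, and the conditioned word. The result is exactly the probability of the instance in Section B.3. The two distributions therefore agree on all instances without failure, and the remaining instances have total probability at most $20T/q$.

In the experiment, $\sigma_{T+1}$ is drawn after the output is submitted. At most one final state has weight greater than $1/2$ in the output's representation. By Lemma 9, the success probability is at most
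$$B^{-4}+20T/q\le1/100.$$
Lemma 7 makes the argument valid for all local derivative information. Decreasing $c$ in the statement accounts for the difference between $T$ and $T-1$. $\square$
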